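# The Limits of Strategic Calibration on Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Qiao, Yang and Zhao showed that, on every product distribution over $T$ binary outcomes, a forecaster who knows the distribution can reach a $\mathrm{polylog}(T)$ smooth calibration error by misreporting. We show that this theorem stops at two outcomes, and we find what replaces it.

With three outcomes, there is a product distribution on which every forecaster incurs an error of $\exp(\Omega(\sqrt{\log T}))$. With $4\le K\le\ln T$ outcomes, the optimal error on the hardest product distribution is
$$\exp\Big(\Theta\Big(\sqrt{K\ln T\cdot\ln(2\ln T/K)}\Big)\Big).$$
It follows that an error of $T^{o(1)}$ is achievable on all product distributions if and only if $K=o(\log T)$. The same bounds hold for the distance from calibration.

## 1 Introduction

Calibration asks that forecasts be unbiased conditionally on their value. Two standard measures of the deviation from this ideal are the *smooth calibration error* [KF08] and the *distance from calibration* [BGHN23]. Neither is truthful in sequential prediction, because a forecaster can bias later predictions to cancel the sampling noise in earlier ones.

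Haghtalab, Qiao, Yang and Zhao [HQYZ24, Theorems 1.1 and B.1] showed how general this effect is. On *every* product distribution over $T$ bits, some forecaster achieves an error of $O(\log^{3/2}T)$ under both measures. The truthful forecaster pays $\Omega(\sqrt T)$ whenever the marginals are bounded away from $0$ and $1$.

Their algorithm relies on a one-dimensional fact: a bias that changes sign must pass near zero. With more outcomes, such as win, draw and loss, the bias is a vector and this argument is lost. We ask: *how much of the sampling noise can a strategic forecaster hide when there are more than two outcomes?*

Let $V(K,T)$ be the optimal expected smooth calibration error on the hardest product distribution with $K$ outcomes and $T$ steps. Always predicting the average marginal gives $V(K,T)=O(\sqrt{KT})$. For fixed $K\ge3$, we know of no earlier subpolynomial upper bound and no earlier super-polylogarithmic lower bound. Our answer has three parts, summarized in Table 1.

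**Part I: Polylogarithmic error is impossible with three outcomes.** The hard distribution is mild. Two outcomes are always equally likely, and the probability of the third is nondecreasing in time.

**Theorem 1.1.** *There is a product distribution with three outcomes, with all marginal probabilities at least $1/4$, on which every forecaster has expected smooth calibration error $\exp(\Omega(\sqrt{\log T}))$.*

**Part II: From four outcomes on, we determine the rate.** We give a stronger construction and a forecaster that matches it in both $K$ and $T$, up to a constant factor in the exponent.

**Theorem 1.2 (Main Theorem).** *For all sufficiently large $T$ and all $4\le K\le\ln T$,*
$$\ln V(K,T)=\Theta\Big(\sqrt{K\ln T\cdot\ln(2\ln T/K)}\Big),$$
*with universal constants. In particular, $V(K,T)=\exp(\Theta(\sqrt{\log T\log\log T}))$ for every fixed $K\ge4$.*

**Part III: Subpolynomial error ends at logarithmically many outcomes.** Below this threshold, the failure of truthfulness found in [HQYZ24] persists in a slightly weaker form.

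**Theorem 1.3.** *For $K=K(T)\ge2$, we have $V(K,T)\le T^{o(1)}$ if and only if $K=o(\log T)$. In that case, on every product distribution whose marginal probabilities are bounded away from $1$, the optimal error is at most $T^{o(1)}$ while the truthful error is $\Omega(\sqrt T)$.*

All three theorems also hold for the distance from calibration.

| Outcomes | $V(K,T)$ | Reference |
|---|---|---|
| $K=2$ | $O(\log^{3/2}T)$ | [HQYZ24] |
| $K=3$ | $\exp((\log T)^{1/2+o(1)})$ | Theorems 1.1 and 1.2 |
| fixed $K\ge4$ | $\exp(\Theta(\sqrt{\log T\log\log T}))$ | Theorem 1.2 |
| $K=\Theta(\log T)$ | $T^{\Theta(1)}$ | Theorem 1.2 |

*Table 1: The optimal error of a forecaster who knows the product distribution.*

### 1.1 Related Work

**Sequential calibration.** Qiao and Valiant [QV21] discussed how later steps can cover up earlier bias. Qiao and Zheng [QZ24] achieved a polylogarithmic distance from calibration on fair coins, and [HQYZ24] extended this to all binary product distributions. These two results are the closest to ours. From [QZ24] we take the idea of treating the bias as a controlled random walk, with a linear test function that charges for the squared controls.

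Against a binary adversary, the optimal error is $\Theta(\sqrt T)$. The upper bound is from [QZ24, ACRS25], and the lower bound is due to Ji and Gu [JG26]. Their adversaries are built from the forecaster's predictions or strategy. Our outcomes are independent, and their distribution is announced in advance.

**Truthful calibration measures.** The study of truthfulness began with [HQYZ24]. Later work treats decision-theoretic measures [QZ25], the batch setting [HHW25], and the impossibility of exact truthfulness in sequential prediction [GHHUW26]. That work asks which measures can be truthful. We ask how far the standard measures can be manipulated.

**Multi-class calibration.** We use the full smooth calibration error of Gopalan, Hu and Rothblum [GHR24], who studied its offline sample complexity.

**Techniques.** Lemma 4.2 collects two martingale estimates of known types. One is an anti-concentration bound for controlled martingales, as in [GPZ14, AZ16]. The other follows Burkholder's weak-type argument [Bur73]. Our forecaster uses outlier removal, as in [DV04], and a determinant potential, as in [APS11]. Lemma 2.1 is a coarse multi-class analogue of comparisons in [BGHN23, QZ24]. We prove all the versions that we need.

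## 2 Preliminaries

**Sequential prediction.** Let $\Delta_K\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. A product distribution is given by $\mu_1,\dots,\mu_T\in\Delta_K$. The outcomes $x_t\in\{e_1,\dots,e_K\}$ are independent, with $\mathbb E x_t=\mu_t$. The forecaster knows $\mu$ and chooses $p_t\in\Delta_K$ after seeing $x_1,\dots,x_{t-1}$. The truthful forecaster predicts $p_t=\mu_t$. Throughout, $T$ exceeds a universal constant, which we do not optimize.

**Calibration measures.** Let $\mathcal F$ consist of the functions $f:\Delta_K\to[-1,1]^K$ whose coordinates are $1$-Lipschitz in the $\ell_1$ norm. Define
$$\mathsf{smCE}(x,p)=\sup_{f\in\mathcal F}\sum_t\langle f(p_t),x_t-p_t\rangle,\qquad \mathsf{CalDist}(x,p)=\min_{p'}\sum_t\|p_t-p'_t\|_1.$$
The minimum is over perfectly calibrated sequences $p'$, meaning that $\sum_{t:p'_t=\alpha}(x_t-\alpha)=0$ for every $\alpha$. We prove the following comparison in Appendix A.

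**Lemma 2.1.** *We always have $\mathsf{smCE}\le3\,\mathsf{CalDist}$. If $p$ takes at most $m$ distinct values, then $\mathsf{CalDist}\le2\,\mathsf{smCE}+4Km^2$.*

Accordingly, we prove the lower bounds for $\mathsf{smCE}$ and the upper bound for $\mathsf{CalDist}$.

**Optimal error.** Let $V(K,T)=\sup_\mu\inf\mathbb E\,\mathsf{smCE}(x,p)$, where the infimum is over forecasters. By averaging, it does not matter whether they may randomize.

The function $V$ is nondecreasing in $K$. Indeed, split one outcome into two equally likely copies. A forecaster for the split instance gives one for the original instance, by simulating the split and merging the two predicted coordinates. Merging does not increase $\ell_1$ distances, so every test function lifts to the split instance and the error does not increase.

## 3 Technical Overview

**Why a third outcome matters.** Suppose outcomes $1$ and $2$ are always equally likely. To cancel the noise in the difference of their counts, the forecaster must predict a nonzero $u_t=p_{t,1}-p_{t,2}$. This costs $\sum_tu_t^2$. Cancelling the noise of $n$ steps within those steps costs $\Omega(1)$, however large $n$ is. So if the marginal visits $N$ separated values and the forecasts track it, the error is $\Omega(N)$.

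To do better, the forecaster must pool steps with different marginals near a common prediction $\alpha$. Consider an interval on which $\mu_t$ is nearly constant and far from $\alpha$. A correction made there correlates $u_t$ with $\mu_t-\alpha$, and a Lipschitz test detects this. The correlation must be undone by later steps in the pool, which bring noise of their own.

We show that, with error budget $\Lambda$, the remaining size of a pool can shrink only by a factor of $\Lambda^{O(1)}$ across such an interval. A large pool therefore needs about $R=\log T/\log\Lambda$ intervals to wind down.

**A tree of marginals.** We arrange the marginals in a Cantor-like tree in which each node has too few children for a pool to wind down. Placing them on a parabola prevents steps outside a node from helping. Each level uses a factor of $\Lambda^{O(1)}$ in precision, so each parabola supports about $R$ levels. With about $K/2$ parabolas there are $R^{\Omega(KR)}$ leaves. Balancing this against $\Lambda=T^{1/R}$ gives the rate.

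**A matching forecaster.** The forecaster finds $R$ consecutive windows whose second-moment matrices are each comparable to that of the whole sequence. It pools the steps before the windows, and winds the pool down on geometrically smaller samples of the windows. It then recurses on the unused steps. Each recursive call lowers a determinant by a factor of $\Lambda$, so the depth is $O(KR)$.

## 4 Warmup: The Three-Outcome Case

We first develop tools that apply to every $K\ge3$, and then prove Theorem 1.1.

### 4.1 Tools for the Lower Bounds

In both constructions, $[T]$ is divided into $N$ intervals, called *leaves*, each of length at least $T/(2N)$. With $L=T^{1/100}$ and a parameter $\varepsilon$, we will have
$$\mu_{t,1}=\mu_{t,2}\ge\tfrac14,\qquad 1/L\le\varepsilon\le(\ln T)^{-5},\qquad N\le\varepsilon^{-1/100}.\tag{1}$$
Our goal is to show $\mathbb E\,\mathsf{smCE}\ge N/16$. So in Sections 4 and 5 we fix a deterministic forecaster and **assume that $\mathbb E\,\mathsf{smCE}\le N$.**

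Write
$$\xi_t=x_{t,1}-x_{t,2},\qquad u(p)=p_1-p_2,\qquad u_t=u(p_t),\qquad U=\sum_tu_t^2.$$
The variables $\xi_t\in\{0,\pm1\}$ are independent and symmetric, with variance at least $1/2$.

For $\varphi:\Delta_K\to\mathbb R$, let $\|\varphi\|=\sup|\varphi|+\mathrm{Lip}(\varphi)$. This norm is submultiplicative. Let $\chi$ be the function that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is linear in between. For an interval $J$, the notation $t>J$ means that $t$ comes after all of $J$.

**Fact 4.1.** *For every Lipschitz $\varphi$ and every affine $q:\Delta_K\to\mathbb R$:*

*(a) $\mathbb EU\le\mathbb E\,\mathsf{smCE}\le N$.*

*(b) $\mathbb E\big|\sum_t\varphi(p_t)(\xi_t-u_t)\big|\le\|\varphi\|N$.*

*(c) $\mathbb E\big|\sum_t\varphi(p_t)(q(\mu_t)-q(p_t))\big|\le\|q\|\Big(\|\varphi\|N+\sqrt{\mathbb E\sum_t\varphi(p_t)^2}\Big)$.*

*Proof.* For (a), the test $-u(p)(e_1-e_2)\in\mathcal F$ has value $U-\sum_tu_t\xi_t$. For (b), use the tests $\pm\varphi(p)(e_1-e_2)/\|\varphi\|$. For (c), the tests $\pm\varphi(p)(q(e_i))_{i\le K}/(\|\varphi\|\|q\|)$ bound the sum with $q(x_t)$ in place of $q(\mu_t)$. The two sums differ by a martingale with second moment at most $\|q\|^2\,\mathbb E\sum_t\varphi(p_t)^2$. ∎

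For predictable weights $g_t\in[0,1]$ and an interval $J$, let
$$W(J)=\sum_{t\in J}g_t^2,\qquad Y(J)=\sum_{t\in J}g_t\xi_t.$$
The next lemma is proved in Appendix A. It also holds conditionally on the history before $J$.

**Lemma 4.2.** *(a) For all $z\in\mathbb R$, $w>0$ and $s\ge1$,*
$$\Pr\big[\,|Y(J)-z|\le\sqrt s\ \text{ and }\ |W(J)-w|\le s\,\big]\le2(s/w)^{1/16}.$$
*(b) $\mathbb E\sqrt{W(J)}\le1+3\ln T\cdot\mathbb E|Y(J)|$.*

We can now show that a pool cannot wind down quickly. The affine function $q$ below separates the pooled forecasts from the marginals on $J$.

**Lemma 4.3.** *Let $g:\Delta_K\to[0,1]$, let $q$ be affine, and let $\|g\|,\|q\|\le L$. Suppose that $|q(p)|\ge1$ whenever $g(p)>0$, and that $|q(\mu_t)|\le\varepsilon$ on an interval $J$. Put $g_t=g(p_t)$. Then, except with probability $4\varepsilon^{1/16}$,*
$$W(J)\le\varepsilon^{-2}\sum_{t>J}g_t^2\big(1+q(\mu_t)^2\big)+T^{2/3}.$$

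*Proof.* Write $W=W(J)$ and $Y=Y(J)$, and let $W^+$ be the sum on the right. If the conclusion fails, then
$$W>T^{2/3}\quad\text{and}\quad W^+<\varepsilon^2W.\tag{2}$$
We show that in this case both $W$ and $Y$ are nearly determined before $J$ begins.

Let $\kappa(y)=y$ for $|y|\le1$ and $\kappa(y)=1/y$ otherwise, so that $\|\kappa\circ q\|\le2L$. Put $\ell_t=\kappa(q(p_t))\,q(\mu_t)$. Then $|\ell_t|\le|q(\mu_t)|$, and whenever $g_t>0$,
$$\kappa(q(p_t))\,(q(\mu_t)-q(p_t))=\ell_t-1.$$
Consider
$$X_1=\sum_tg_t(\xi_t-u_t\ell_t),\qquad X_2=\sum_tg_t^2(1-\ell_t).$$
We have $X_1=\sum_tg_t(\xi_t-u_t)-\sum_tg_tu_t(\ell_t-1)$. Fact 4.1(b), together with (c) for $\varphi=g\cdot u\cdot(\kappa\circ q)$, gives $\mathbb E|X_1|\le6L^4$. Part (c) for $\varphi=g^2\cdot(\kappa\circ q)$ gives $\mathbb E|X_2|\le2L\sqrt T$. By Markov's inequality, except with probability $(N+2)\varepsilon$,
$$|X_1|\le T^{1/4},\qquad|X_2|\le\varepsilon T^{2/3},\qquad U\le1/\varepsilon.\tag{3}$$

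Next, let $Y^+=\sum_{t>J}g_t\xi_t$. Condition on the history through $J$, and stop this sum just before its squared weights would exceed $\varepsilon^2W$. Under (2) it is never stopped. By Chebyshev's inequality, the probability that (2) holds and $|Y^+|>\sqrt{\varepsilon W}$ is at most $\varepsilon$.

Suppose now that (2) and (3) hold and $|Y^+|\le\sqrt{\varepsilon W}$. Let $-z$ and $-w$ be the contributions of the steps before $J$ to $X_1$ and $X_2$. Then
$$|W-w|\le|X_2|+\varepsilon W+2W^+\le3\varepsilon W.$$
By the Cauchy–Schwarz inequality,
$$|Y-z|\le|X_1|+|Y^+|+\sqrt{U(\varepsilon^2W+W^+)}\le3\sqrt{\varepsilon W}.$$
In particular $W\le2w$. With $s=18\varepsilon w$, we get $s\ge1$, $|W-w|\le s$ and $|Y-z|\le\sqrt s$.

Since $z$ and $w$ are known before $J$, Lemma 4.2(a) bounds the probability of this event by $2(18\varepsilon)^{1/16}$. Adding $(N+3)\varepsilon$ gives at most $4\varepsilon^{1/16}$. ∎

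The other half of the argument is that forecasts which track the leaves pay a constant per leaf.

**Lemma 4.4.** *Suppose that for every leaf $a$ there is $\varphi_a:\Delta_K\to[0,1]$ with $\|\varphi_a\|\le L$ and*
$$\mathbb E\sum_t\big|\varphi_a(p_t)-\mathbb 1[t\in a]\big|\le\varepsilon^{1/30}T.$$
*Then $\mathbb E\,\mathsf{smCE}\ge N/16$.*

*Proof.* Fix a leaf $a$ of length $n$. The sum $\sum_{t\in a}\xi_t$ has variance $\nu\ge n/2$ and fourth moment at most $3\nu^2+\nu\le4\nu^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt\nu/2\ge\sqrt n/3$.

Put $b_t=\varphi_a(p_t)-\mathbb 1[t\in a]$, so that $\mathbb E\sum_tb_t^2\le2N\varepsilon^{1/30}n$. We have
$$\sum_{t\in a}\xi_t=\sum_t\varphi_a(p_t)(\xi_t-u_t)+\sum_{t\in a}u_t-\sum_tb_t(\xi_t-u_t).$$
Fact 4.1 and the Cauchy–Schwarz inequality give
$$\frac{\sqrt n}3\le LN+\sqrt{n\,\mathbb E\sum_{t\in a}u_t^2}+(1+\sqrt N)\sqrt{2N\varepsilon^{1/30}n}.$$
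By (1), the first and last terms are $o(\sqrt n)$. Hence $\mathbb E\sum_{t\in a}u_t^2\ge1/16$. Sum over the leaves and apply Fact 4.1(a). ∎

### 4.2 Proof of Theorem 1.1

**The distribution.** Set
$$H=\big\lfloor\sqrt{\log_2T}/200\big\rfloor,\quad N=2^H,\quad\varepsilon=2^{-100H},\quad\rho=\varepsilon/4,\quad\delta=\rho^{H+1}.$$
Then $1/\delta\le\sqrt L$. Index the leaves by $a\in\{0,1\}^H$ in lexicographic order. On leaf $a$, let
$$m_t=m(a)=\frac14+\frac18\sum_{k=1}^Ha_k\rho^{k-1},\qquad\mu_t=\Big(\frac{1-m_t}2,\frac{1-m_t}2,m_t\Big).$$
Condition (1) holds, and all probabilities are at least $1/4$.

Identify each node of the binary tree with the union of its leaves. On a node of depth $k$, the values $m_t$ vary by at most $\rho^k/4$. They are at distance at least $\rho^{k-1}/16$ from the values on its sibling.

**The forecasts rarely lag behind.** Fix a leaf $a$. Let $g(p)$ be $1$ for $p_3\le m(a)-2\delta$, zero for $p_3\ge m(a)-\delta$, and linear in between.

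Put $J_0=a$. The time after $a$ consists of the right siblings of the nodes on the path to $a$. Call them $J_1,\dots,J_r$ in time order, where $r\le H$. Let $m_j^*$ be the least value of $m_t$ on $J_j$, and define
$$D_j=m_j^*-m(a)+\delta,\qquad q_j(p)=(m_j^*-p_3)/D_j.$$
The $D_j$ increase and lie in $[\delta,1]$. We have $q_j\ge1$ wherever $g>0$, and $|q_j(\mu_t)|\le4\rho=\varepsilon$ on $J_j$. For $t\in J_k$ with $k>j$, we have $1+q_j(\mu_t)^2\le5D_k^2/D_j^2$.

Apply Lemma 4.3 to each $J_j$. Except with probability $4(H+1)\varepsilon^{1/16}$, the quantities $A_j=D_j^2W(J_j)$ satisfy
$$A_j\le5\varepsilon^{-2}\sum_{k>j}A_k+T^{2/3}\quad\text{for all }j.$$
Backward induction gives $A_0\le(6\varepsilon^{-2})^HT^{2/3}\le\delta^{-2}T^{2/3}$. Hence $W(a)\le\delta^{-4}T^{2/3}\le T^{3/4}$. In particular, at most $T^{3/4}$ steps of $a$ have $p_{t,3}\le m_t-2\delta$.

**The forecasts track the leaves.** Take a union bound over the leaves. Except with probability $4N^2\varepsilon^{1/16}$,
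$$\sum_t(m_t-p_{t,3})_+\le2\delta T+NT^{3/4}\le3\delta T.$$
By Fact 4.1(c) with $\varphi=1$, we also have $|\sum_t(m_t-p_{t,3})|\le\delta T$, except with probability $\varepsilon$. Together these give $\sum_t|m_t-p_{t,3}|\le7\delta T$.

Put $\gamma=\rho^{H-1}/48$. All but $7\delta T/\gamma\le\varepsilon T$ steps then satisfy $|m_t-p_{t,3}|\le\gamma$. Distinct leaves have values at least $3\gamma$ apart. So on these steps, the function $\varphi_a(p)=\chi((p_3-m(a))/\gamma)$ satisfies $\varphi_a(p_t)=\mathbb 1[t\in a]$.

The expectation in Lemma 4.4 is therefore at most $(2\varepsilon+4N^2\varepsilon^{1/16})T\le\varepsilon^{1/30}T$. We conclude that $\mathbb E\,\mathsf{smCE}\ge2^H/16$. ∎

## 5 Lower Bound the Optimal Error

In the warmup, a pool could use the later siblings of all its ancestors. We now make those steps useless, which allows a wider and deeper tree.

**Theorem 5.1.** *Let $d\ge1$ and $R\ge2$ be integers with $dR^2\ln R\le10^{-5}\ln T$. Then $V(2d+2,T)\ge R^{dR}/16$.*

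### 5.1 Cantor Sets on Parabolas

Set
$$K=2d+2,\qquad N=R^{dR},\qquad\varepsilon=T^{-1/(1000R)},\qquad\rho=\varepsilon^2.$$
The hypothesis gives $N\le\varepsilon^{-1/100}$, $R\le\sqrt{\ln T}$ and $K\le\ln T$.

Index the leaves by $a\in\{0,\dots,R-1\}^{dR}$ in lexicographic order. On leaf $a$, for each $i\in[d]$, let
$$s_i(a)=\sum_{k=1}^Ra_{(i-1)R+k}\,\rho^k,\qquad\mu_{t,2i+1}=\frac{1+s_i(a)}{4K},\qquad\mu_{t,2i+2}=\frac{1+s_i(a)^2}{4K}.$$
Outcomes $1$ and $2$ share the remaining probability equally. Condition (1) holds.

A node $v$ of the tree is a prefix, which we again identify with a time interval. It fixes the first $k_i$ digits of $s_i$, for some $k_i\in\{0,\dots,R\}$. Let $s_i(v)$ be the corresponding partial sum, and define the affine function
$$q_v(p)=\sum_{i:k_i\ge1}\rho^{-2k_i-1}\Big[(4Kp_{2i+2}-1)-2s_i(v)(4Kp_{2i+1}-1)+s_i(v)^2\Big].$$
At $p=\mu_t$ with $t\in a$, the bracket equals $(s_i(a)-s_i(v))^2$. Consequently,
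$$\begin{aligned}0\le q_v(\mu_t)&\le\varepsilon&&\text{if }t\in v,\\ q_v(\mu_t)&\ge1/\varepsilon&&\text{if }t\notin v,\\ q_v(\mu_t)&\le\varepsilon^{-3}&&\text{if $t$ is in the parent of }v.\end{aligned}\tag{4}$$
To check this, note that the digits after the $k$-th contribute at most $R\rho^{k+1}$ to $s_i$. In the first and third cases at most one summand is nonzero, and it is at most $R^2\rho$ and $R^2/\rho$, respectively. In the second case, the first digit on which $a$ and $v$ disagree gives $|s_i(a)-s_i(v)|\ge\rho^{k_i}/2$ for some $i$ with $k_i\ge1$. That summand is at least $1/(4\rho)$.

Let $\chi_v=\chi\circ q_v$, which is a soft indicator that a forecast belongs to $v$. At the root, $\chi_v\equiv1$. For an internal node $v$, let
$$g_v=\chi_v\prod_{c\text{ child of }v}(1-\chi_c).$$
This picks out the forecasts that belong to $v$ but to none of its children. Since $\|q_v\|\le13K^2\varepsilon^{-5R}\le T^{0.006}$, the functions $q_v$, $\chi_v$ and $g_v$ all have norm at most $L$.

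### 5.2 Steps Outside a Node Cannot Help

**Lemma 5.2.** *For every node $v$, we have $\mathbb E\sum_{t\notin v}\chi_v(p_t)\le4\varepsilon T$.*

*Proof.* Let $X=\sum_t\chi_v(p_t)(q_v(\mu_t)-q_v(p_t))$. Fact 4.1(c) gives $\mathbb E|X|\le T$. Since $|q_v|\le2$ wherever $\chi_v>0$, (4) gives $X\ge(1/\varepsilon-2)\sum_{t\notin v}\chi_v(p_t)-2T$. Rearranging proves the claim. ∎

For the steps after $v$ we need a polynomially smaller bound. We obtain it by repeating this argument with weights $u_t^2$, which shows that the forecaster has too little control left to cancel new noise.

**Lemma 5.3.** *For every internal node $v$, we have $\sum_{t>v}g_v(p_t)^2\le T^{2/3}$, except with probability $\varepsilon^{1/3}$.*

*Proof.* Write $g_t=g_v(p_t)$, $W=\sum_{t>v}g_t^2$ and $Y=\sum_{t>v}g_t\xi_t$. Let $\mathcal E$ be the event that $\sum_{t\in v}u_t^2\le\varepsilon^{-1/2}$. It is determined by the end of $v$, and it fails with probability at most $N\sqrt\varepsilon$. We will bound $\sigma=\mathbb E[\mathbb 1_{\mathcal E}\sqrt W]$.

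**The available control.** Let $\theta=T^{-1/4}$, and define
$$\varphi(p)=\chi(q_v(p)/2)\min\{u(p)^2,\theta^2\},\qquad X=\sum_t\varphi(p_t)(q_v(\mu_t)-q_v(p_t)).$$
We have $\|\varphi\|\le3\theta L$ and $\sum_t\varphi(p_t)^2\le\theta^2U$. So Fact 4.1(c) gives $\mathbb E|X|\le4\theta L^3$.

By (4), a term of $X$ with $t\notin v$ is at least $\varphi(p_t)/(2\varepsilon)$, and a term with $t\in v$ is at least $-4u_t^2$. On $\mathcal E$, it follows that
$$\Psi:=\sum_{t>v}\varphi(p_t)\le8\sqrt\varepsilon+2\varepsilon|X|\le(3\varepsilon^{1/4}+|X|)^2.$$
If $g_t>0$ and $|u_t|\le\theta$, then $\varphi(p_t)=u_t^2$. If $|u_t|>\theta$, then $|u_t|\le u_t^2/\theta$. Hence $\sum_{t>v}g_t|u_t|\le\sqrt{W\Psi}+U/\theta$. Using $W\le T$ for the term involving $X$, we get
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{t>v}g_t|u_t|\Big]\le3\varepsilon^{1/4}\sigma+5L^3T^{1/4}.\tag{5}$$

**The noise to be cancelled.** Let $P$ be the sum of $g_t(\xi_t-u_t)$ from time $1$ to the end of $v$. By conditional Jensen, $\mathbb E[\mathbb 1_{\mathcal E}|P|]\le\mathbb E[\mathbb 1_{\mathcal E}|P+Y|]$. Moreover,
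$$P+Y=\sum_tg_t(\xi_t-u_t)+\sum_{t>v}g_tu_t.$$
So Fact 4.1(b) and (5) give
$$\mathbb E[\mathbb 1_{\mathcal E}|Y|]\le2\,\mathbb E[\mathbb 1_{\mathcal E}|P+Y|]\le6\varepsilon^{1/4}\sigma+12L^3T^{1/4}.$$
Lemma 4.2(b), with weights $\mathbb 1_{\mathcal E}g_t$ for $t>v$, now yields
$$\sigma\le1+3\ln T\,\big(6\varepsilon^{1/4}\sigma+12L^3T^{1/4}\big).$$
By (1), the coefficient of $\sigma$ on the right is at most $1/2$. Therefore $\sigma\le T^{0.29}$, and
$$\Pr[W>T^{2/3}]\le T^{0.29-1/3}+N\sqrt\varepsilon\le\varepsilon^{1/3}.\qquad∎$$

### 5.3 The Forecasts Must Track the Leaves

**Lemma 5.4.** *For every internal node $v$, we have $\mathbb E\sum_{t\in v}g_v(p_t)\le6R\varepsilon^{1/16}T$.*

*Proof.* Let $c_1,\dots,c_R$ be the children of $v$ in time order. Wherever $g_v>0$, we have $|q_{c_j}|\ge1$. So Lemma 4.3 applies with $g=g_v$, $q=q_{c_j}$ and $J=c_j$.

Bound $q_{c_j}(\mu_t)$ by $\varepsilon^{-3}$ inside $v$ and by $L$ after $v$, and use Lemma 5.3. Except with probability $5R\varepsilon^{1/16}$,
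$$W(c_j)\le2\varepsilon^{-8}\sum_{k>j}W(c_k)+3L^4T^{2/3}\quad\text{for all }j.$$
Since $(3\varepsilon^{-8})^R\le\varepsilon^{-9R}\le L$, backward induction gives $W(v)\le3L^5T^{2/3}\le T^{3/4}$. Then $\sum_{t\in v}g_v(p_t)\le T^{7/8}\le\varepsilon T$ by Cauchy–Schwarz. On the exceptional event, the sum is at most $T$. ∎

*Proof of Theorem 5.1.* Fix a leaf $a$, and let $v_0,\dots,v_{dR}=a$ be its path from the root. Pointwise on $\Delta_K$,
$$1-\chi_a=\sum_j(\chi_{v_j}-\chi_{v_{j+1}})\le\sum_j\chi_{v_j}(1-\chi_{v_{j+1}})\le\sum_j\Big(g_{v_j}+\sum_{c\text{ sibling of }v_{j+1}}\chi_c\Big).$$
A step $t\in a$ lies in every $v_j$ and in none of the siblings. Hence
$$\sum_t\big|\chi_a(p_t)-\mathbb 1[t\in a]\big|\le\sum_{v\text{ internal}}\ \sum_{t\in v}g_v(p_t)+\sum_v\sum_{t\notin v}\chi_v(p_t).$$
There are at most $2N$ nodes, of which at most $2N/R$ are internal. By Lemmas 5.2 and 5.4, the right side has expectation at most $20N\varepsilon^{1/16}T\le\varepsilon^{1/30}T$. Lemma 4.4 with $\varphi_a=\chi_a$ completes the proof. ∎

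## 6 Upper Bound the Optimal Error

The following bound makes no assumption on the marginals.

**Theorem 6.1.** *Let $2\le K\le T$, let $1\le R\le\ln T$ be an integer, and put $\Lambda=\max\{T^{1/R},K,\ln T\}$. On every product distribution, some forecaster achieves*
$$\mathbb E\,\mathsf{CalDist}\le\Lambda^{33}(R+2)^{3KR+1}.$$

### 6.1 A Recursion on Determinants

For $S\subseteq[T]$, let $\mathsf{OPT}(S)$ be the optimal expected distance from calibration on the steps in $S$. It is subadditive over disjoint sets, because a union of perfectly calibrated sequences is perfectly calibrated. Also $\mathsf{OPT}(S)\le2|S|$. Define
$$M(S)=\tfrac1TI+\sum_{t\in S}\mu_t\mu_t^\top.$$
Call $S'\subseteq S$ *thick* in $S$ if $M(S')\succeq M(S)/\Lambda$, and *thin* otherwise. Subsets of thin sets are thin.

**Lemma 6.2.** *For every $S$, we have $\mathsf{OPT}(S)\le\Lambda^{33}+(R+2)\max\{\mathsf{OPT}(S'):S'\text{ thin in }S\}$, where an empty maximum is $0$.*

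*Proof of Theorem 6.1.* If $S'$ is thin in $S$, then all eigenvalues of $M(S)^{-1}M(S')$ lie in $(0,1]$, and one is below $1/\Lambda$. So $\det M(S')<\det M(S)/\Lambda$. All these determinants lie in $[T^{-K},(2T)^K]$. Hence the recursion in Lemma 6.2 has depth at most $3K\ln T/\ln\Lambda\le3KR$. Summing the geometric series gives the bound. ∎

### 6.2 Proof of Lemma 6.2

Let $n=|S|$. We may assume $n\ge\Lambda^2$.

**Finding the windows.** Let $O$ be the set of $t\in S$ with $\mu_t^\top M(S)^{-1}\mu_t>\Lambda^3/n$. These quadratic forms sum to at most $K$ over $S$, so $|O|\le n/\Lambda^2$. Since $\mathbf 1^\top M(O)\mathbf 1\le1+|O|<n/\Lambda$, the set $O$ is thin.

Scan $S\setminus O$ backward in time, and cut off a block as soon as the steps collected form a thick set. Each block is a thin set plus one step. If at most $R$ blocks are found, then $S$ is a union of at most $R+2$ thin sets and $R$ single steps, and we are done.

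Otherwise, name the first $R$ blocks found $J_R,\dots,J_1$, and let $J_0$ be the rest of $S\setminus O$. The sets $J_0,J_1,\dots,J_R$ are thick and occur in this order.

Set $\pi_0=1$ and $\pi_r=\Lambda^{-5-r}$ for $r\ge1$, and put $n_r=\pi_rn$. Then $n_{r-1}\le\Lambda^6n_r$ and $n_R\le1$. Form a *pool* by including each step of $J_r$ independently with probability $\pi_r$.

The steps of $S$ outside the pool form at most $R+1$ thin sets and $R$ single steps, and we forecast them separately. It remains to achieve an expected distance from calibration of $O(\Lambda^{32})$ on the pool.

**Reweighting a window.** Write $M_r=M(J_r)$. For $y$ in the convex hull of $\{\mu_t:t\in S\setminus O\}$, thickness gives $y^\top M_r^{-1}y\le\Lambda^4/n$. For $t\in J_r$, define $h_t^r(y)=\mu_t^\top M_r^{-1}y$. Then
$$|h_t^r(y)|\le\frac{\Lambda^4}n,\qquad\Big\|\sum_{t\in J_r}h_t^r(y)\mu_t-y\Big\|_1\le\frac{\Lambda^3}n,\qquad\Big|\sum_{t\in J_r}h_t^r(y)-1\Big|\le\frac{\Lambda^3}n.\tag{6}$$
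The first bound is Cauchy–Schwarz. The vector in the second is $-M_r^{-1}y/T$, and its squared $\ell_2$ norm is at most $y^\top M_r^{-1}y/T\le\Lambda^4/n^2$. The third follows by summing coordinates.

Let $\alpha$ be the average of the $\mu_t$ over $S\setminus O$, with weight $\pi_r$ on each step of $J_r$. The drifts $D_r=\sum_{t\in J_r}(\mu_t-\alpha)$ then satisfy $\sum_{r=0}^R\pi_rD_r=0$.

For $t\in J_0$, put $k_t^r=\sum_{s\in J_r}h_t^0(\mu_s)$. By (6),
$$|k_t^r|\le\Lambda^4,\qquad\Big\|\sum_{t\in J_0}k_t^r(\mu_t-\alpha)-D_r\Big\|_1\le2\Lambda^3.$$
Also, for every coordinate $i$,
$$\sum_{s\in J_r}\mu_{s,i}\le\Lambda^4\sum_{t\in J_0}\mu_{t,i}+\Lambda^3\le\Lambda^4n\alpha_i+\Lambda^3.\tag{7}$$

We will offset the drift of each window in advance. For $r\ge1$ and $t\in J_0$, let
$$w_t^r=2\Lambda^4\Big(1+\sum_{j\ge1}\pi_jk_t^j\Big)-k_t^r.$$
Using $\sum_{j\ge1}\pi_j\le2\Lambda^{-6}$ and $\sum_{j\ge0}\pi_jD_j=0$, we obtain
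$$0\le w_t^r\le4\Lambda^4,\qquad\Big\|\sum_{t\in J_0}w_t^r(\mu_t-\alpha)+D_r\Big\|_1\le3\Lambda^3.\tag{8}$$

**The forecaster.** Call $(r,i)\in[R]\times[K]$ *active* if $n_r\alpha_i\ge\Lambda^{26}$. Let $\eta_{r,i}=\Lambda^{13}\sqrt{\alpha_i/n_r}$ for active pairs and $\eta_{r,i}=0$ otherwise. Put $v_{r,i}=\eta_{r,i}(e_i-\alpha)$. Since $\eta_{r,i}\le\alpha_i$, the points $\alpha\pm v_{r,i}$ lie in $\Delta_K$ and are coordinatewise at most $2\alpha$.

A step with *label* $(r,i,\sigma)$, where $\sigma=\pm1$, gets the prediction $\alpha+\sigma v_{r,i}$. Labels are drawn with fresh randomness, in stages.

- **Stage $0$.** A step $t\in J_0$ gets each label $(r,i,\sigma)$ with probability $\pi_rw_t^r/(2K)$. These probabilities sum to at most $8/\Lambda^2$. A step with no label gets the prediction $\alpha$.
- **Stage $r\ge1$.** A pooled step $t\in J_r$ gets the label $(r,i,\sigma)$ with probability $(1+\sigma c_{r,i}h_t^r(\alpha))/(2K)$.

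The coefficients $c_{r,i}$ are chosen to cancel the noise of the previous stage. In the analysis, we reveal whether a step is pooled when that step is reached. Let $B_r$ be the sum of $x_t-p_t$ over the pooled steps of $J_r$. Let $Z_r$ be $B_r$ minus its expectation given the earlier stages. Call the coordinate $Z_{r,i}$ *typical* if
$$|Z_{r,i}|\le\Lambda^4\sqrt{n_r\alpha_i+1}.$$
If $(r,i)$ is active and $Z_{r-1,i}$ is typical, set
$$c_{r,i}=\frac{KZ_{r-1,i}}{\pi_r\eta_{r,i}},$$
and otherwise set $c_{r,i}=0$. In the first case $|Z_{r-1,i}|\le2\Lambda^7\sqrt{n_r\alpha_i}$, so $|c_{r,i}|\le n/\Lambda^4$. By (6), the label probabilities are valid.

**The total bias.** Given the earlier stages, $Z_{r,i}$ is a sum of independent centered variables bounded by $2$. Since $(x_{t,i}-p_{t,i})^2\le x_{t,i}+2\alpha_i$, inequality (7) bounds its variance by $2\Lambda^4(n_r\alpha_i+1)$. By Bernstein's inequality, all the $Z_{r,i}$ are typical except with probability $2K(R+1)e^{-\Lambda^4/6}\le1/T$.

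Suppose they are all typical. Then $B_0=Z_0+D_0$, and for $r\ge1$,
$$B_r=Z_r+\pi_rD_r-\Big(\sum_{t\in J_r}h_t^r(\alpha)\Big)\sum_{i:(r,i)\text{ active}}Z_{r-1,i}(e_i-\alpha).$$
The coordinates of $Z_{r-1}$ sum to zero, so $Z_{r-1}=\sum_iZ_{r-1,i}(e_i-\alpha)$. If $(r,i)$ is inactive, then $|Z_{r-1,i}|\le2\Lambda^{20}$. Together with (6) and $\|Z_{r-1}\|_1\le4n$, this gives
$$\|B_r-(Z_r-Z_{r-1}+\pi_rD_r)\|_1=O(\Lambda^{21}).$$
When we sum over $r$, the drifts cancel and the noise telescopes to $Z_R$, which has $\ell_1$ norm $O(\Lambda^5)$. The atypical event contributes at most $2$ in expectation. So the total bias $B=\sum_rB_r$ satisfies
$$\mathbb E\|B\|_1=O(\Lambda^{22}).\tag{9}$$

**The bias on each label.** Fix a label $\lambda=(r,i,\sigma)$ with $(r,i)$ active, so that $n_r\ge1$. Let $B_\lambda$ be the sum of $x_t-p_t$ over the steps with this label. Let $\theta_t$ be the probability, given the past, that step $t$ receives it. Then $\sum_t\theta_t\le2\Lambda^4n_r$.

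The predictable part of $B_\lambda$ is
$$\frac{\pi_r}{2K}\Big[\sum_{t\in J_0}w_t^r(\mu_t-\alpha)+D_r+\sigma c_{r,i}\sum_{t\in J_r}h_t^r(\alpha)(\mu_t-\alpha)\Big]-\sigma v_{r,i}\sum_t\theta_t.$$
By (6) and (8), the bracket has $\ell_1$ norm $O(\Lambda^3)$. Since $\|v_{r,i}\|_1\le2\Lambda^{13}/\sqrt{n_r}$, the last term has norm $O(\Lambda^{17}\sqrt{n_r})$. The martingale part has expected squared $\ell_2$ norm at most $4\Lambda^4n_r$, and hence expected $\ell_1$ norm $O(\Lambda^3\sqrt{n_r})$. Therefore
$$\|v_{r,i}\|_1\cdot\mathbb E\|B_\lambda\|_1=O(\Lambda^{30}).\tag{10}$$

**Combining the bounds.** For every $f\in\mathcal F$, comparing $f(p_t)$ with $f(\alpha)$ gives
$$\sum_{t\text{ pooled}}\langle f(p_t),x_t-p_t\rangle\le\|B\|_1+\sum_{\lambda=(r,i,\sigma)}\|v_{r,i}\|_1\|B_\lambda\|_1.$$
There are $2KR\le2\Lambda^2$ labels. By (9) and (10), the expected smooth calibration error on the pool is $O(\Lambda^{32})$. At most $2\Lambda^2+1$ values are predicted there, so Lemma 2.1 gives the same bound for the distance from calibration. ∎

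## 7 The Two Bounds Match

*Proof of Theorem 1.2.* Put $y=\ln T/K\ge1$ and $\Phi=K\sqrt{y\ln(2y)}$. We must show that $\ln V(K,T)=\Theta(\Phi)$. Note that $\sqrt{\ln T}\le\Phi\le\ln T$.

**Upper bound.** Apply Theorem 6.1 with $R=\lceil\sqrt{y/\ln(2y)}\rceil$. Since $y\ge\ln(2y)$, we have $R=\Theta(\sqrt{y/\ln(2y)})$. Then $\ln\Lambda=O(\Phi)$ and $KR\ln(R+2)=O(\Phi)$.

**Lower bound.** We use Theorem 5.1 and monotonicity in $K$. Let $y_0$ be a large universal constant.

If $y\ge y_0$, take $d=\lfloor K/2\rfloor-1\ge K/5$ and $R=\lfloor10^{-3}\sqrt{y/\ln y}\rfloor$. Then $dR^2\ln R\le10^{-6}\ln T$ and $dR\ln R=\Omega(\Phi)$.

If $y<y_0$, take $R=2$ and $d=\min\{\lfloor K/2\rfloor-1,\lfloor10^{-6}\ln T\rfloor\}$. Then $dR\ln R=\Omega(\ln T)=\Omega(\Phi)$. ∎

*Proof of Theorem 1.3.* We have $\Phi/\ln T=\sqrt{\ln(2y)/y}$, which tends to zero exactly when $y\to\infty$. The first claim follows from Theorem 1.2, with monotonicity covering $K<4$ and $K>\ln T$.

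For the second claim, suppose that $\mu_{t,i}\le1-\delta$ for all $t$ and $i$, where $\delta>0$ is fixed. The vector $X=\sum_t(x_t-\mu_t)$ satisfies $\nu:=\mathbb E\|X\|_2^2\ge\delta T$ and $\mathbb E\|X\|_2^4\le3\nu^2+2\nu$. Hölder's inequality gives $\mathbb E\|X\|_2=\Omega(\sqrt T)$. Constant test functions show that $\mathsf{smCE}(x,\mu)\ge\|X\|_1\ge\|X\|_2$. ∎

## 8 Discussion

The polylogarithmic bound of [HQYZ24] is special to binary outcomes. Its consequence for truthfulness is more robust: on product distributions with marginals bounded away from $1$, misreporting still gains a factor of at least $T^{1/2-o(1)}$ whenever $K=o(\log T)$. Two questions remain open.

**The exact rate for three outcomes?** Our bounds on $\ln V(3,T)$ differ by a factor of $O(\sqrt{\log\log T})$. The construction of Section 5 needs two dimensions for a parabola and one more for the noise, so it does not apply when $K=3$.

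**The exponent above the threshold?** For $K=c\ln T$, we show that $V(K,T)$ is polynomial in $T$. We determine the exponent only up to a constant factor.

## References

[ACRS25] E. R. Arunachaleswaran, N. Collina, A. Roth, M. Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. SODA, 2025.

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[AZ16] S. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. Ann. Appl. Probab., 2016.

[BGHN23] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.

[Bur73] D. L. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.

[DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.

[GHHUW26] A. Gokul, J. Hartline, L. Hu, J. Ullman, Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348.

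[GHR24] P. Gopalan, L. Hu, G. N. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821.

[GPZ14] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. Electron. Commun. Probab., 2014.

[HHW25] J. Hartline, L. Hu, Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100.

[HQYZ24] N. Haghtalab, M. Qiao, K. Yang, E. Zhao. Truthfulness of calibration measures. arXiv:2407.13979.

[JG26] K. Ji, Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097.

[KF08] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci., 2008.

[PR16] B. Piccoli, F. Rossi. On properties of the generalized Wasserstein distance. Arch. Ration. Mech. Anal., 2016.

[QV21] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.

[QZ24] M. Qiao, L. Zheng. On the distance from calibration in sequential prediction. arXiv:2402.07458.

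[QZ25] M. Qiao, E. Zhao. Truthfulness of decision-theoretic calibration measures. arXiv:2503.02384.

## A Supplemental Materials for Sections 2 and 4

### A.1 Proof of Lemma 2.1

For $f\in\mathcal F$ and $x\in\Delta_K$, the map $p\mapsto\langle f(p),x-p\rangle$ is $3$-Lipschitz. Its sum over a perfectly calibrated sequence is zero. This gives the first inequality.

For the second, let $n_a$ be the number of steps with prediction $a$, and let $n_{a,i}$ be the number of those with outcome $i$. For each $i$, consider transport plans $\gamma_i(a,b)\ge0$ between predicted values, subject to
$$\sum_b\gamma_i(a,b)\le n_{a,i},\qquad\sum_a\gamma_i(a,b)\le n_bb_i.$$
The cost of a plan is $\sum_{a,b}\gamma_i(a,b)\|a-b\|_1$ plus the total slack in these constraints.

The optimal costs sum to at most $\mathsf{smCE}$, by the usual duality for the flat metric (see [PR16]). Explicitly, the dual linear program maximizes $\sum_a\phi_an_{a,i}+\sum_b\psi_bn_bb_i$ subject to $\phi,\psi\le1$ and $\phi_a+\psi_b\le\|a-b\|_1$. Given a feasible pair, put
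$$f_i(p)=\min\Big\{1,\ \min_b(\|p-b\|_1-\psi_b)\Big\}.$$
This function is $1$-Lipschitz, takes values in $[-1,1]$, and satisfies $f_i(a)\ge\phi_a$ and $-f_i(b)\ge\psi_b$. So the dual value is at most $\sum_tf_i(p_t)(x_{t,i}-p_{t,i})$, and $(f_1,\dots,f_K)\in\mathcal F$.

Round the optimal plans down to integers. This adds at most $2Km^2$ to the total cost. Send $\gamma_i(a,b)$ of the steps with prediction $a$ and outcome $i$ to group $b$.

The vector $y_b$ of outcome counts in group $b$ is coordinatewise at most $n_bb$. Let $d_b=\|n_bb-y_b\|_1$ be its slack. Moving all predictions in the group from $b$ to the group's empirical mean costs $\big\|y_b-\|y_b\|_1b\big\|_1\le2d_b$. Each step in no group can be moved to its own outcome at cost at most $2$. The resulting sequence is perfectly calibrated, and its distance from $p$ is at most $2(\mathsf{smCE}+2Km^2)$. ∎

### A.2 Proof of Lemma 4.2

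Let $Y_t$ and $W_t$ denote the partial sums of $Y(J)$ and $W(J)$.

**Part (a).** Replace the weights by zero from the first step at which $W_t$ would exceed $w+s$. This change is predictable, and it has no effect on the event in question. Now $r_t=w+2s-W_t\ge s\ge1$. We claim that
$$F_t=r_t^{-1/16}\exp\Big(-\frac{(Y_t-z)^2}{4r_t}\Big)$$
is a supermartingale.

Condition on the past. Write $y=Y_{t-1}-z$, $g=g_t$, $r=r_{t-1}$, $r'=r-g^2$ and $\beta=\Pr[\xi_t\ne0]\ge1/2$. Then
$$\begin{aligned}\mathbb E\,e^{-(y+g\xi_t)^2/(4r')}&=e^{-y^2/(4r')}\Big[1-\beta+\beta e^{-g^2/(4r')}\cosh\frac{yg}{2r'}\Big]\\&\le\exp\Big(-\frac{y^2}{4r'}+\frac{y^2g^2}{8r'^2}\Big)\Big(1-\frac{g^2}{16r'}\Big)\\&\le e^{-y^2/(4r)}\Big(1-\frac{g^2}{16r'}\Big).\end{aligned}$$
The first inequality uses $1\le\cosh b\le e^{b^2/2}$, and $1-e^{-b}\ge b/2$ for $b\in[0,1]$. The second uses $r\le2r'$. Since $(r/r')^{1/16}\le1+g^2/(16r')$, the claim follows.

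The initial value of $F$ is at most $w^{-1/16}$. On the event in question, its final value is at least $(3s)^{-1/16}e^{-1/4}$. Markov's inequality proves (a).

**Part (b).** Write $Y=Y(J)$ and fix $\lambda\ge1$. Let $\tau$ be the first step with $|Y_t|>\lambda$, or the last step of $J$ if there is none. Doob's inequality gives $\Pr[\max_t|Y_t|>\lambda]\le\mathbb E|Y|/\lambda$. Since $|Y_\tau|\le2\lambda$,
$$\mathbb EW_\tau\le2\,\mathbb EY_\tau^2\le4\lambda\,\mathbb E|Y_\tau|\le4\lambda\,\mathbb E|Y|.$$
Hence $\Pr[W(J)>\lambda^2]\le5\,\mathbb E|Y|/\lambda$. Integrating over $1\le\lambda\le\sqrt T$ proves (b). ∎
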